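# CohortPrice: Minimax Memory Allocation under Noisy Scores and Irreversible Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a bounded context can re-score its memories in every round, but only while it still holds them. One unlucky score may destroy a useful memory, while waiting for more scores takes space from other memories. We determine the cost of this trade-off in the MemPrice model of Zong et al. (2026), when utilities are fixed and scores are unbiased with noise level $\sigma$. Ranking memories by their latest or averaged scores can lose $\Omega(\sigma B)$ per round against hindsight with $B$ slots, even while same-state regret stays bounded. We introduce CohortPrice, which charges young memories a discounted price and defers compression through geometrically sized cohorts. Together with a matching lower bound, it shows that the minimax regret per round over a window of $L\ge4B$ rounds is
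$$\Theta\Big(\sigma\sqrt B+\sigma\log(2B)\sqrt{\log L}\Big)$$
whenever $\sigma^2\log L\le B$. We also give the tight rate for every other noise level. The benchmark follows its own memory trajectory, and the algorithm does not need to know $L$. The upper bound extends to several representation levels and, for independent and identically distributed windows, to a long-run occupancy target.

## 1 Introduction

Long-horizon language agents accumulate more history than their context can hold. MemPrice (Zong et al., 2026) treats this as an online allocation problem. One memory arrives in each round, an oracle scores the available representations of every resident memory, and the allocator compresses or deletes memories to fit a hard capacity. Discarded detail stays unavailable until the next refresh. Zong et al. show that an unforeseen change in utility forces linear regret against an *independent-state* comparator, which follows its own memory trajectory. They therefore prove their guarantee against a *same-state* comparator, which may only choose among the representations that the algorithm has kept.

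That analysis charges the oracle's worst-case error in every round and makes no use of repeated scoring. Suppose instead that utilities never change and that the oracle is noisy but unbiased. The allocator can then learn the value of any memory by keeping it long enough. However, each memory under observation displaces another one permanently, and arrivals continue in the meantime. We ask *how much utility must be lost when the only way to learn about a memory is to keep it*.

We answer this question up to constant factors. Our main contributions are:

- We show that MemPrice, with or without score averaging, can lose $\Omega(\sigma B)$ per round against independent-state hindsight on an instance where its total same-state regret is at most $\sigma B/2$.
- We propose CohortPrice, which loses $O(\sigma\sqrt B+\sigma\log(2B)\sqrt{\log L})$ per round against independent-state hindsight on every sequence of unit-size memories. For representation ladders of bounded size, the same rate holds up to an additive rounding constant.
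- We prove matching lower bounds. The factor $\log(2B)$ is unavoidable because an allocator can be forced into a separate permanent mistake at each of logarithmically many scales.

**Relation to prior work.** The closest statistical problem is top-$k$ identification in streaming bandits (Assadi and Wang, 2020; Jin et al., 2021). There the learner can hold up the stream while it samples, and the objective is sample complexity. Here arrivals cannot be delayed, and the slots used for testing are also the slots that earn utility. Our discount adapts the MOSS index (Audibert and Bubeck, 2009), and our cohorts draw on the logarithmic method (Bentley and Saxe, 1980). Appendix A gives further discussion.

## 2 Problem Formulation

**Memory representations.** We consider one refresh window of $L$ rounds, starting from an empty context. Item $i$ arrives in round $i$. It has levels $0,1,\dots,J_i$ with $1\le J_i\le4$, where level $0$ is deletion and level $J_i$ is the raw record. Its sizes and utilities satisfy
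$$s_i^0=u_i^0=0,\qquad s_i^j-s_i^{j-1}\ge1,\qquad s_i^{J_i}\le d,\qquad u_i^j\in[0,1].$$
Thus the unit of size is the smallest compression step, and $d$ bounds the size of a raw record. The hard capacity is $B\ge d$.

The instance is arbitrary but fixed in advance. Sizes are revealed on arrival, and utilities are never revealed. We do not assume that utility is concave in size. In the *unit case*, $d=1$ and $B$ is an integer, so each item either occupies one slot or is deleted.

**Repeated scoring.** In round $t$, item $t$ enters at its raw level, and item $i$ has age $n_i=t-i+1$. For every resident item $i$, including the new one, the allocator observes a score
$$u_i^j+\xi_{i,n_i}^j$$
for each nonzero level $j$ at or below the item's current level. It then chooses stored levels $h_i$, none higher than before. These give occupancy and utility
$$G_t=\sum_{i\le t}s_i^{h_i}\le B,\qquad U_t=\sum_{i\le t}u_i^{h_i}.$$

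**Assumption 1 (Unbiased oracle).** The vectors $(\xi_{i,n}^j)_j$ are independent across pairs $(i,n)$ and do not depend on the allocator's actions. For a known $\sigma>0$, every coordinate satisfies $\mathbb E\exp(\gamma\xi_{i,n}^j)\le\exp(\gamma^2\sigma^2/2)$ for all $\gamma\in\mathbb R$.

Errors for different levels of one item in one round may be arbitrarily correlated.

**Hindsight benchmark.** Let $\operatorname{OPT}^{\rm ind}_L$ be the largest cumulative utility of a feasible memory trajectory chosen with full knowledge of the instance, and set
$$\operatorname{Reg}^{\rm ind}_L=\operatorname{OPT}^{\rm ind}_L-\mathbb E\sum_{t=1}^LU_t.$$
Our upper bound holds against a stronger benchmark that recovers discarded detail for free. For a base price $p\ge0$, define
$$V_t(p)=\max\Big\{\sum_{i\le t}\big(u_i^{j_i}-p\,s_i^{j_i}\big):\ \sum_{i\le t}s_i^{j_i}\le B\Big\},\qquad V_t=V_t(0).$$
Then $\operatorname{OPT}^{\rm ind}_L\le\sum_tV_t$. Equality holds in the unit case, where hindsight keeps the best $B$ items seen so far.

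The main text imposes only the hard capacity, which corresponds to the occupancy target $\alpha=1$ in MemPrice. Appendix B uses the base price to handle $\alpha<1$.

## 3 Algorithm

CohortPrice maintains a nondecreasing price $\lambda$ and two levels for each item. The *target level* $c_i$ is the level justified by the price. The *stored level* $h_i\ge c_i$ is the one actually held. An item has *surplus* if $h_i>c_i$.

**Age-discounted pricing.** Let $\bar u_i^j$ be the average score of level $j$ of item $i$ so far, with $\bar u_i^0=0$. Write $\log_+x=\max\{\log x,0\}$ and define
$$b(n)=4\sigma\sqrt{\frac{\log_+(2B/n)}{n}},\qquad F_i(j)=\bar u_i^j-\big(\lambda-b(n_i)\big)s_i^j.$$
The discount $b$ is nonincreasing on $(0,\infty)$ and vanishes from age $2B$ onward.

In each round, every target $c_i$ is replaced by a maximizer of $F_i$ over $\{0,\dots,c_i\}$. If the targets do not fit, the price rises until they do. We call such a round a *clearing round*. Item $i$ is indifferent between $c_i$ and a level $j<c_i$ at the price
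$$\pi_{ij}=\frac{\bar u_i^{c_i}-\bar u_i^j}{s_i^{c_i}-s_i^j}+b(n_i).$$

**Deferred compression.** Surplus detail still has utility, so after the first clearing round it is removed only when space is needed. The order of removal matters. A long window contains many poor items with lucky scores, and a rule that protects items one at a time risks collecting them. By contrast, items that justify their space *in the same round* are unlikely all to be lucky.

We therefore partition the stored items, those with $h_i>0$, into *cohorts* that were justified together. The weight $w(\mathcal C)$ of a cohort is its total stored size. For a set $S$ of stored items and $i\in S$, let
$$z_i=\sum_{k\in S,\ k\ge i}s_k^{h_k}.$$
The operation $\operatorname{Split}(S)$ partitions $S$ by the value of $\lfloor\log_2z_i\rfloor$. Compression falls on a lightest cohort that has surplus, and all lighter cohorts are then rebuilt.

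**Algorithm 1: CohortPrice**

*Input:* capacity $B$, noise level $\sigma$, base price $p\in[0,1]$. Initialize $\lambda\gets p$. In each round $t$:

1. Set $c_t\gets J_t$ and update the average scores.
2. For each $i$ with $c_i>0$, replace $c_i$ by a maximizer of $F_i$ over $\{0,\dots,c_i\}$.
3. While $\sum_is_i^{c_i}>B$, choose a pair $(i,j)$ with $j<c_i$ that minimizes $\pi_{ij}$, then set $\lambda\gets\pi_{ij}$ and $c_i\gets j$.
4. If this is a clearing round, or none has yet occurred, set $h_i\gets c_i$ for all $i$. Replace all cohorts by $\operatorname{Split}(\{i:h_i>0\})$ and end the round.
5. Otherwise set $h_t\gets c_t$. If $h_t>0$, make $\{t\}$ a cohort.
6. While $\sum_is_i^{h_i}>B$:
   - Let $\mathcal C$ be a lightest cohort containing an item with surplus. Let $S$ be the union of all cohorts strictly lighter than $\mathcal C$.
   - For one $i\in\mathcal C$ with surplus, set $h_i\gets c_i$. Remove $i$ from $\mathcal C$ if $h_i=0$, and discard $\mathcal C$ if it is empty.
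   - Replace the cohorts that formed $S$ by $\operatorname{Split}(S)$.

The algorithm is deterministic given the scores, and it uses neither $L$ nor $d$.

## 4 Theoretical Analysis

We first show that same-state regret can hide the damage caused by noise. In the unit case, call an allocator *score-greedy* if it deletes only on overflow and then deletes an item of lowest estimate. The estimate of an item may be any convex combination of its scores so far. With $\alpha=1$ the MemPrice queue is always zero, so MemPrice is score-greedy whenever scores are positive. The same is true if it averages its scores.

For $\alpha=1$, the same-state regret $\operatorname{Reg}^{\rm gss}_L$ compares each $U_t$ with the best allocation available to the allocator in that round, summed over rounds and in expectation.

**Proposition 1 (Hidden loss of score-greedy allocation).** *Let $B$ be a positive integer, $0<\sigma\le1/3$ and $L\ge2B$. There is a unit instance satisfying Assumption 1, with all scores in $(0,1]$, on which every score-greedy allocator has*
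$$\operatorname{Reg}^{\rm gss}_L\le\frac{\sigma B}{2},\qquad \operatorname{Reg}^{\rm ind}_L\ge\frac{\sigma B}{4}(L-2B).$$

The optimal loss per round is instead governed by
$$R=\min\{B,\sigma\sqrt B\}+\sum_{\substack{m\in\{1,2,4,\dots\}\\ m\le B}}\min\big\{m,\ \sigma\sqrt{\log L}\big\}.\tag{1}$$
Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1 (Independent-state guarantee).** *Algorithm 1 satisfies $G_t\le B$ in every round. Under Assumption 1, for every instance, every $p\in[0,1]$ and every $t\le L$,*
$$V_t(p)-\mathbb E[U_t-pG_t]\le Cd^{5/2}R+d.\tag{2}$$
*In the unit case the additive term $d$ can be omitted. In particular, $p=0$ gives $\operatorname{Reg}^{\rm ind}_L\le L(Cd^{5/2}R+d)$ in general, and $\operatorname{Reg}^{\rm ind}_L\le CLR$ in the unit case.*

The next result shows that both terms of $R$, as well as the rounding constant, are necessary.

**Theorem 2 (Matching lower bounds).** *Let $B$ be a positive integer, $L\ge4B$ and $\sigma>0$. Consider any possibly randomized, non-anticipating allocator, which may know $B$, $L$ and $\sigma$.*

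1. *There is a unit instance with independent $N(0,\sigma^2)$ noise on which $\operatorname{Reg}^{\rm ind}_L\ge cLR$.*
2. *If $B\ge d\ge2$, there is an instance with exact scores on which $\operatorname{Reg}^{\rm ind}_L\ge L/16$.*

For integer $B$ and $L\ge4B$, the minimax regret per round is therefore $\Theta(R)$ in the unit case and $\Theta(R+1)$ for every fixed $d\ge2$. At least half of the powers of two in (1) exceed $\sqrt{B/2}$. Hence, whenever $\sigma^2\log L\le B$,
$$R\asymp\sigma\sqrt B+\sigma\log(2B)\sqrt{\log L}.$$

For fixed $\sigma$ and growing $B$, formula (1) identifies two thresholds in the window length. The optimal loss remains $\Theta(\sqrt B)$ per round exactly when $\log L=O(B/\log^2B)$. It remains $o(B)$ exactly when $\log L=o(B^2)$. Score noise alone thus allows exponentially long windows with vanishing loss per slot. A score-greedy allocator, by comparison, can lose a constant per slot after only $2B$ rounds.

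## 5 Conclusions

We have determined the minimax cost of learning memory utilities under irreversible compression. Averaging scores does not attain it. An age discount does, when combined with a compression order that keeps jointly justified memories together.

The analysis has limitations. It assumes that utilities are fixed within a window and that oracle errors are independent and unbiased. We have not optimized the dependence on $d$. The results are theoretical and concern windows long enough for capacity to bind repeatedly, so they make no prediction about the short windows used in the MemPrice experiments.

## Appendix A. Related Works

**Irreversible agent memory.** The allocation model and both notions of regret are due to Zong et al. (2026). Their lower bound uses exact scores and changing utilities. Their upper bound charges twice the largest estimation error of a feasible allocation in each round. With independent errors $\pm\sigma$ and a full memory of unit items, this charge is at least $\sigma B$ per round. For fixed utilities, Theorem 1 reduces it to $O(R)$ and holds against the stronger comparator.

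Wu and Huang (2026) study permanent losses caused by changing budgets. They compress in order of marginal price, as we do in Step 3. This is the classical greedy method for the multiple-choice knapsack relaxation (Sinha and Zoltners, 1979). Vemula and Gajula (2026) propose delaying eviction for a fixed lag in order to measure usefulness. Our results quantify the best such trade-off when waiting consumes the memory being allocated. The example behind Theorem 2(2) is of a kind familiar from removable online knapsack (Iwama and Taketomi, 2002).

**Learning with bounded storage.** Jin et al. (2021), extending Assadi and Wang (2020), find $k$ of $n$ streamed arms that are each within $\varepsilon$ of the $k$-th best, with probability $1-\delta$ and $O(n\varepsilon^{-2}\log(k/\delta))$ expected samples. Their method can test an occasional arm for a long time while the stream waits. That option is absent here, and Theorem 2 shows that the loss per round must then grow with the stream length.

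Braverman et al. (2026) prescribe the number of pulls between arrivals, but compare each pull with the single best unexpired arm. Arlotto et al. (2014) study the related problem of learning about employees while retaining them, in a Bayesian model. We are not aware of an earlier minimax rate for the total utility of a retained set under forced arrivals.

**Techniques.** The form of $b$ and the dyadic argument in Lemma 2(a) come from MOSS (Audibert and Bubeck, 2009). Geometrically sized groups that are rebuilt together go back to Bentley and Saxe (1980), and related pools appear in memory-bounded online learning (Peng and Rubinstein, 2023). The single-scale test in Appendix E is a change-of-measure argument of the type used in quickest detection (Lai, 1998). The ingredients specific to this paper are the compression order analyzed in Lemma 1 and the accumulation of permanent losses across scales in Appendix E.

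## Appendix B. Long-Run Occupancy across Refreshes

Consider $W$ windows of length $L$, and let $T=WL$. Each window starts from an empty context, so we do not model a carried summary. The window instances are independent draws from a common unknown distribution, with arbitrary dependence among the items of one window. Noise is independent across windows and satisfies Assumption 1 conditionally on the instances.

For $\alpha\in(0,1]$, the independent-state comparator must now also have total occupancy at most $\alpha BT$. Let $\operatorname{Reg}^{\rm ind}_T$ be the expected regret against it.

We run the virtual queue of Zong et al. (2026) once per window; see also Yu et al. (2017). Set $Q_1=0$ and
$$p_w=\frac{Q_w}{\sqrt w},\qquad \zeta_w=\frac1{BL}\sum_{t\in\text{window }w}G_t-\alpha,\qquad Q_{w+1}=[Q_w+\zeta_w]_+.$$
In window $w$, run Algorithm 1 with base price $p_w$ if $p_w\le1$, and delete everything otherwise.

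**Theorem 3 (Independent-state regret with occupancy control).** *This policy satisfies*
$$\operatorname{Reg}^{\rm ind}_T\le T(Cd^{5/2}R+d)+B\sqrt{LT},$$
*and on every sample path*
$$\sum_{t=1}^T(G_t-\alpha B)\le B\sqrt{LT}+BL.$$

The additional cost per round of meeting the occupancy target thus vanishes as the number of windows grows.

## Appendix C. Proof of Proposition 1

Call items $B+1,\dots,2B$ *good*. They have utility $1/2+\sigma/2$, and their errors are independent and uniform on $\{-\sigma,\sigma\}$. All other items have utility $1/2$ and exact scores. Assumption 1 holds, and every score lies in $[1/3,1]$.

In each round $t\in\{B+1,\dots,2B\}$ the memory overflows. With probability $1/2$, the only score of the new item is $1/2-\sigma/2$. In that event the lowest estimate is below $1/2$, so the deleted item is good. At least $B/2$ good items are therefore deleted by round $2B$ in expectation. This gives $V_t-\mathbb EU_t\ge\sigma B/4$ for all $t\ge2B$. Since $V_t\ge U_t$ in every round, the independent-state bound follows.

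The same-state comparator chooses among the allocator's own residents. It gains only in rounds in which the allocator deletes a good item, and then gains at most $\sigma/2$. There are at most $B$ such rounds. ∎

## Appendix D. Proof of Theorem 1

**Pricing invariant.** For $j<c_i$, the inequality $F_i(c_i)\ge F_i(j)$ is equivalent to $\pi_{ij}\ge\lambda$. It holds for all such pairs after Step 2.

An iteration of Step 3 moves $\lambda$ to the smallest $\pi_{ij}$. This does not decrease $\lambda$, and it preserves all these inequalities. The iteration then replaces one target by a lower level with the same value of $F_i$. We obtain two properties.

- **(P1)** Whenever a target drops from $k$ to $k'$, the level $k'$ maximizes $F_i$ over $\{0,\dots,k\}$ at the age and price of that moment.
- **(P2)** After Step 3 of any round, each $c_i$ maximizes $F_i$ over $\{0,\dots,c_i\}$.

**Cohort structure.** The following lemma is deterministic.

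**Lemma 1.** *At the end of every round $t$:*

*(a) $G_t\le B$. If a clearing round has occurred, then also $G_t>B-d$.*

*(b) For every $x\ge d$, the cohorts of weight at most $x$ have total weight at most $7x$.*

*(c) Let a cohort $\mathcal C$ have been created in round $\tau$, and let $i\in\mathcal C$. Then $\tau-i+1\ge w(\mathcal C)/(2d)$. Moreover, there is a round $t'\in[\tau,t]$ such that, after its Step 3, the price had its present value and $c_i$ equaled the present $h_i$.*

*Proof.* (a) After Step 3 the targets fit. Hence some item has surplus whenever the condition in Step 6 holds. Each iteration removes one item's surplus, so the loop ends with $G_t\le B$.

Every iteration of Step 3 or Step 6 starts from a total size above $B$ and lowers it by at most $d$. The stored size therefore exceeds $B-d$ after every clearing round and after every iteration of Step 6. Step 5 does not lower it.

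(b) We first examine $\operatorname{Split}(S)$. Its part $\ell$ consists of the items with $2^\ell\le z_i<2^{\ell+1}$. Parts $0,\dots,\ell$ together weigh less than $2^{\ell+1}$.

Suppose part $\ell$ is nonempty and is not the last nonempty part. Consecutive values of $z_i$ differ by at most $d$, so parts $0,\dots,\ell$ weigh at least $2^{\ell+1}-d$. Part $\ell$ itself then weighs more than $2^\ell-d$. If it weighs at most $x$, where $x\ge d$, then $2^\ell<2x$. All such parts together weigh less than $4x$. Allowing for the last part, we get
$$\text{the parts of }\operatorname{Split}(S)\text{ of weight at most }x\text{ have total weight at most }5x.\tag{3}$$
This proves (b) before the first clearing round.

Let $H(x)$ be the total weight of the cohorts heavier than $x$. We claim that, from the first clearing round onward,
$$H(x)\ge B-7x\qquad\text{for all }x\ge d.\tag{4}$$
After a clearing round, (a) and (3) give $H(x)\ge B-d-5x\ge B-7x$. Step 5 does not decrease $H$. Consider an iteration of Step 6, and let $w$ be the weight of the chosen cohort before the iteration.

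- If $x\ge w$, no cohort heavier than $x$ is touched, so $H(x)$ does not decrease.
- If $d\le x<w$, every untouched cohort weighs at least $w>x$. Afterward, a cohort of weight at most $x$ is therefore either a part of $\operatorname{Split}(S)$ or the remainder of the chosen cohort. By (3) these weigh at most $6x$ in total. The stored size exceeds $B-d$, so $H(x)\ge B-7x$.

This proves (4). Combining (4) with $G_t\le B$ gives (b).

(c) Suppose $i$ is placed in part $\ell$ of a split in round $\tau$. At least $z_i/d$ items arrived in rounds $i,\dots,\tau$. Hence
$$\tau-i+1\ge z_i/d\ge2^\ell/d\ge w(\mathcal C)/(2d).$$
A singleton from Step 5 has age one and weight at most $d$, so it also satisfies $\tau-i+1\ge w(\mathcal C)/(2d)$. The weight of a cohort never increases after its creation, so the inequality persists.

When a cohort is created, all its members have $h_i=c_i$. In Step 6 this holds because cohorts strictly lighter than the chosen one have no surplus. Afterward, $h_i$ changes only by being reset to $c_i$. Take $t'$ to be the round of the last such reset, or $t'=\tau$ if there was none. The price has not changed since Step 3 of round $\tau$, because a later clearing round would have replaced the cohort. ∎

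**Concentration.** Let $\bar\xi_i^j(n)$ be the average of the first $n$ errors at level $j$ of item $i$, whether or not they are observed. Define
$$e_i(n)=2\max_j|\bar\xi_i^j(n)|,\qquad \bar e_i(a)=\sup_{n\ge a}e_i(n),\qquad D_i=\sup_{n\ge1}\big(e_i(n)-b(n)\big)_+.$$
Distinct sizes of an item differ by at least one. Hence, at age $n$ and for available levels $j>k$,
$$\big|(\bar u_i^j-\bar u_i^k)-(u_i^j-u_i^k)\big|\le e_i(n)\,(s_i^j-s_i^k).\tag{5}$$

Fix $t\le L$. For an integer $m\ge1$, let
$$Z_m=\max_{\tau,S}\ \sum_{i\in S}\bar e_i(\tau-i+1).$$
The maximum is over $\tau\le t$ and sets $S\subseteq\{1,\dots,\tau\}$ with $|S|\le m$ and $\tau-i+1\ge m/(4d)$ for all $i\in S$.

**Lemma 2.** *(a) $\mathbb ED_i\le90\sigma/\sqrt B$. (b) $\mathbb EZ_m\le65\sigma\sqrt d\,(\sqrt m+\sqrt{\log L})$.*

*Proof.* For each $\gamma$, the process $\exp(\gamma n\bar\xi_i^j(n)-n\gamma^2\sigma^2/2)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches a value $v>0$ with probability at most $1/v$. Take $\gamma=\pm x/(2\sigma^2)$ and a union bound over at most four levels. This gives
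$$\mathbb P(\bar e_i(a)>x)\le8\exp\Big(-\frac{ax^2}{8\sigma^2}\Big)\qquad(x\ge0).\tag{6}$$

(a) Let $a<B$ be a power of two. For $a\le n<2a$ we have $e_i(n)-b(n)\le\bar e_i(a)-b(2a)$. Since $a\,b(2a)^2/(8\sigma^2)=\log(B/a)$, integrating (6) gives
$$\mathbb E\big(\bar e_i(a)-b(2a)\big)_+\le\frac{8a}{B}\int_0^\infty e^{-ax^2/(8\sigma^2)}dx=\frac{8\sqrt{2\pi}\,\sigma\sqrt a}{B}.$$
The remaining ages are at least $a_0$, the smallest power of two with $a_0\ge B$. They contribute at most $\mathbb E\bar e_i(a_0)\le8\sqrt{2\pi}\,\sigma/\sqrt B$. The sum of $\sqrt a$ over powers of two below $B$ is at most $(2+\sqrt2)\sqrt B$. Adding the contributions proves (a), since $8\sqrt{2\pi}(3+\sqrt2)<90$.

(b) Fix $\tau\le t$ and write $a_i=\tau-i+1$. Put
$$X_{i,\tau}=\frac{a_i}{16\sigma^2}\Big(\bar e_i(a_i)-\frac{\sigma}{\sqrt m}\Big)_+^2,\qquad X_\tau=\sum_{i\le\tau}X_{i,\tau}.$$
By (6), $\mathbb P(X_{i,\tau}>x)\le8e^{-a_i/(8m)}e^{-2x}$ for $x\ge0$. Therefore $\mathbb Ee^{X_{i,\tau}}\le1+8e^{-a_i/(8m)}$. These variables are independent across $i$, and the ages $a_i$ are distinct positive integers. Hence
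$$\mathbb Ee^{X_\tau}\le\exp\Big(8\sum_{a\ge1}e^{-a/(8m)}\Big)\le e^{64m}.$$
Jensen's inequality now gives $\mathbb E\max_{\tau\le t}X_\tau\le64m+\log L$.

Every admissible $S$ has $\sum_{i\in S}1/a_i\le4d$. By Cauchy–Schwarz,
$$\sum_{i\in S}\bar e_i(a_i)\le\sigma\sqrt m+8\sigma\sqrt{dX_\tau}.$$
Thus $\mathbb EZ_m\le\sigma\sqrt m+8\sigma\sqrt{d(64m+\log L)}$, which implies (b). ∎

**Priced comparison.** Let $(j_i)_{i\le t}$ be a deterministic allocation attaining $V_t(p)$. Let $\lambda$ and $h_i$ denote the values at the end of round $t$. Put $\theta=\min\{\lambda,1\}\in[p,1]$ and
$$\delta_i=u_i^{j_i}-u_i^{h_i}-\theta\big(s_i^{j_i}-s_i^{h_i}\big).$$
Then
$$V_t(p)-(U_t-pG_t)\le\sum_{i\le t}\delta_i+(\theta-p)(B-G_t).\tag{7}$$
If no clearing round has occurred, then $\theta=p$ and the last term is zero. Otherwise Lemma 1(a) bounds it by $d$. In the unit case it is again zero, because $G_t$ is then an integer in $(B-1,B]$.

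**Items with too little detail.** Suppose $j_i>h_i$. We claim that $\delta_i\le D_is_i^{j_i}$. If $\lambda>1$, then $\theta=1$ and $\delta_i\le0$. So assume $\theta=\lambda$.

The level $h_i$ is a value that the target has taken, so the target descended from $J_i$ to $h_i$ in finitely many drops. Consider a drop from $k$ to $k'$ at age $n$ and price $\lambda'\le\lambda$. By (P1) and (5), for every $k'<j\le k$,
$$u_i^j-u_i^{k'}\le\big(\lambda'-b(n)+e_i(n)\big)(s_i^j-s_i^{k'})\le(\lambda+D_i)(s_i^j-s_i^{k'}).$$
Apply this with $j=\min\{k,j_i\}$ to each drop with $h_i\le k'<j_i$. The inequalities telescope to $\delta_i\le D_i(s_i^{j_i}-s_i^{h_i})$, which proves the claim.

The sizes $s_i^{j_i}$ are deterministic and sum to at most $B$. Lemma 2(a) therefore gives
$$\mathbb E\sum_{i:\,j_i>h_i}\delta_i\le90\sigma\sqrt B.\tag{8}$$

**Items with too much detail.** Suppose $j_i<h_i$. Then $i$ lies in a cohort $\mathcal C$ created in some round $\tau$. Put $a_i=\tau-i+1$. In the round $t'$ given by Lemma 1(c), the item had some age $n\ge a_i$. Applying (P2) and (5) in that round yields
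$$u_i^{h_i}-u_i^{j_i}\ge\big(\lambda-b(n)-e_i(n)\big)(s_i^{h_i}-s_i^{j_i}).$$
Since $\theta\le\lambda$, it follows that $\delta_i\le(b(a_i)+\bar e_i(a_i))\,s_i^{h_i}$. We also have $\delta_i\le1+s_i^{h_i}\le2s_i^{h_i}$.

Let $m$ be the power of two with $m/2<w(\mathcal C)\le m$, so that $1\le m<2B$. The cohort has at most $m$ members, and Lemma 1(c) gives $a_i\ge m/(4d)$ for each of them. Hence
$$\sum_{i\in\mathcal C:\,j_i<h_i}\delta_i\le\min\Big\{2m,\ m\,b\Big(\frac m{4d}\Big)+dZ_m\Big\}.$$
This holds on every sample path, because $Z_m$ is a maximum over all possible creation rounds and member sets.

By Lemma 1(b) with $x=\max\{m,d\}$, at most $14d$ cohorts correspond to a given $m$. Lemma 2(b) and concavity of the minimum give
$$\mathbb E\sum_{i:\,j_i<h_i}\delta_i\le14d\sum_{m}\Big[8\sigma\sqrt{dm\log\tfrac{8dB}{m}}+65d^{3/2}\sigma\sqrt m+\min\big\{2m,\,65d^{3/2}\sigma\sqrt{\log L}\big\}\Big],\tag{9}$$
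where $m$ ranges over the powers of two below $2B$.

**Combining the bounds.** The first two terms in the bracket decay geometrically as $m$ decreases from its largest value, and they sum to $O(d^{3/2}\sigma\sqrt B)$. At most one $m$ exceeds $B$, and its third term is at most twice that of $m/2$. Thus (8) and (9) total at most
$$Cd^{5/2}\Big(\sigma\sqrt B+\sum_{m\le B}\min\{m,\sigma\sqrt{\log L}\}\Big).$$
If $\sigma\sqrt B\le B$, this equals $Cd^{5/2}R$, and (7) gives (2). Otherwise $R\ge B$, and (2) follows from $V_t(p)\le B$ and $U_t-pG_t\ge-B$. Summing (2) over $t$ with $p=0$ gives the regret bounds. ∎

## Appendix E. Proof of Theorem 2

For part 1, let $P_u=N(u,\sigma^2)$ be the law of one score of an item with utility $u$. We use only the property
$$\mathbb E_{P_v}\big[(dP_u/dP_v)^2\big]\le\exp\big((u-v)^2/\sigma^2\big)\qquad\text{for }u,v\in[1/4,3/4].\tag{10}$$
By Jensen's inequality, (10) implies $\operatorname{KL}(P_u\|P_v)\le(u-v)^2/\sigma^2$. Bernoulli scores satisfy (10) with $\sigma^2=3/16$, so the proof also covers a binary oracle.

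We generate a potential score for every item in every round from its arrival onward, whether or not it is observed. The state after round $t$ is a function of the allocator's random seed and the potential scores through round $t$.

We construct priors on unit instances under which $\mathbb E[V_t-U_t]$ is large for every $t\ge L/2$. In the unit case $V_t\ge U_t$ and $\operatorname{OPT}^{\rm ind}_L=\sum_tV_t$. Averaging over the prior therefore yields a fixed instance whose regret is at least $L/2$ times the bound per round.

**The square-root term.** Let $\Delta=\min\{1/4,\sigma/\sqrt{8B}\}$. Divide the first $2B$ items into pairs. Independently in each pair, choose one item uniformly to be *good*, with utility $1/2+\Delta$. All other items in the window have utility $1/2$.

Fix $i\le2B$ and condition on the choices in the other pairs. The two choices for the pair of $i$ change the laws of at most $4B$ potential scores through round $2B$. The divergence between them is at most $4B\Delta^2/\sigma^2\le1/2$. By Pinsker's inequality, at the end of round $2B$,
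$$\mathbb P(i\text{ stored}\mid i\text{ good})-\mathbb P(i\text{ stored}\mid i\text{ not good})\le\tfrac12.$$
Multiply by $1/2$ and sum over $i\le2B$. In expectation, stored good items outnumber the other stored items by at most $B/2$. At most $B$ items are stored, so at most $3B/4$ good items are stored in expectation. No good item arrives later. Hence, for all $t\ge2B$,
$$\mathbb E[V_t-U_t]\ge\frac{B\Delta}4\ge\frac1{16}\min\{B,\sigma\sqrt B\}.\tag{11}$$

If $L<64B^2$, the sum in (1) is at most
$$\min\big\{2B,\ \sigma\log_2(2B)\sqrt{\log(64B^2)}\big\}\le C\min\{B,\sigma\sqrt B\},$$
so (11) already proves part 1. Assume from now on that $L\ge64B^2$.

**A phase for each scale.** Let $m_*$ be the largest power of four not exceeding $B$. Define
$$A=\min\{\sigma\sqrt{\log L},\,m_*\},\qquad \mathcal M=\{1,4,16,\dots\}\cap[A,B],\qquad \Delta_m=\frac A{4m},\qquad N=\lceil4L^{1/4}\rceil.$$
The set $\mathcal M$ contains $m_*$, and $\Delta_m\le1/4$ for all $m\in\mathcal M$.

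The first $B$ items have utility $1/2$. They are followed by one phase for each $m\in\mathcal M$, in decreasing order of $m$. Phase $m$ consists of $N$ consecutive blocks of $m$ items. Independently of the other phases, it takes one of two forms with equal probability:

- *Null:* every item has utility $1/2-\Delta_m$.
- *Planted:* the items of one uniformly chosen block have utility $1/2+\Delta_m$, and the rest have utility $1/2-\Delta_m$.

All remaining items have utility $1/4$. The phases end by round $B+\frac43BN\le8BL^{1/4}\le L/2$.

**Each phase fails with constant probability.** Fix $m$ and condition on the utilities in earlier phases. Let $E_k$ be the event that at least $m/2$ items of block $k$ are stored at the end of that block. Say that the phase *fails* if it is null and some $E_k$ occurs, or if block $k$ is planted and $E_k$ does not occur.

Write $\mathbb P_0$ for the law under the null phase and $\mathbb P_k$ for the law when block $k$ is planted. Put
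$$q=\mathbb P_0\Big(\bigcup_kE_k\Big),\qquad E_k'=E_k\setminus\bigcup_{l<k}E_l.$$
The laws $\mathbb P_0$ and $\mathbb P_k$ agree before block $k$. Through the end of that block they differ in $m(m+1)/2\le m^2$ potential scores, whose means differ by $2\Delta_m$. By (10), their likelihood ratio up to that time has second moment at most
$$\exp(4m^2\Delta_m^2/\sigma^2)=\exp\big(A^2/(4\sigma^2)\big)\le L^{1/4}$$
under $\mathbb P_0$. Cauchy–Schwarz gives
$$\mathbb P_k(E_k)\le q+\mathbb P_k(E_k')\le q+\sqrt{L^{1/4}\,\mathbb P_0(E_k')}.$$
The events $E_k'$ are disjoint, so
$$\frac1N\sum_k\mathbb P_k(E_k)\le q+\sqrt{L^{1/4}/N}\le q+\tfrac12.$$
The phase therefore fails with probability at least $\frac12q+\frac12(\frac12-q)=\frac14$.

**Failures at different scales add up.** Fix $t\ge L/2$. Let $n(y)$ be the number of stored items with utility above $y$. Let $n^*(y)$ be the smaller of $B$ and the number of arrived items with utility above $y$. Then $n^*(y)\ge n(y)$ for all $y$, and
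$$V_t-U_t=\int_0^1\big(n^*(y)-n(y)\big)\,dy.\tag{12}$$
The phases after phase $m$ contain at most $m/4+m/16+\dots\le m/3$ planted items in total.

Suppose phase $m$ is null and fails. Take $y\in(\frac12-\Delta_m,\ \frac12-\frac12\Delta_m)$. The first $B$ items give $n^*(y)=B$. At the moment of failure, at most $B-m/2$ stored items had utility above $y$. The only later arrivals above $y$ are planted items of later phases. Hence $n^*(y)-n(y)\ge m/2-m/3=m/6$.

Suppose phase $m$ is planted and fails. Take $y\in(\frac12+\frac12\Delta_m,\ \frac12+\Delta_m)$. The planted block gives $n^*(y)\ge m$. Items that arrived before this phase have utility at most $1/2+\Delta_m/4<y$, and fewer than $m/2$ items of the planted block survive. Hence $n(y)\le m/2+m/3$, and again $n^*(y)-n(y)\ge m/6$.

In either case the interval has length $\Delta_m/2$, so it contributes at least $m\Delta_m/12=A/48$ to (12). Intervals belonging to different phases are disjoint. By linearity of expectation,
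$$\mathbb E[V_t-U_t]\ge\frac{A|\mathcal M|}{192}.\tag{13}$$

It remains to compare (13) with the sum in (1). The powers of two below $A$ contribute at most $2A$ to that sum. There are at most $2|\mathcal M|+1$ powers of two in $[A,B]$, and each contributes at most $4A$ because $B<4m_*$. The sum is therefore at most $14A|\mathcal M|$. The larger of the bounds (11) and (13) is thus at least $cR$, which proves part 1.

**The rounding term.** For part 2, use exact scores and items with a single nonzero level:

- The first $B-2$ items have size $1$ and utility $1$.
- Item $B-1$ has size $2$ and utility $3/4$.
- Item $B$ has size $1$ and utility $1/2$.
- Item $B+1$ has size $1$ and utility $v$, uniform on $\{0,1/2\}$.
- All later items have size $1$ and utility $0$.

For $t>B$, we have $V_t=B-2+3/4$ if $v=0$, and $V_t=B-1$ if $v=1/2$. The first $B$ items have total size $B+1$, so one of them is deleted before $v$ is revealed.

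If item $B$ is deleted, the allocator loses at least $1/4$ in every round $t>B$ when $v=1/2$. If another item is deleted, it loses at least $1/4$ in every such round when $v=0$. Hindsight attains $V_t$ in every round except possibly round $B$, where it falls short by at most $1/4$. Since $L\ge4B\ge8$, one of the two instances has
$$\operatorname{Reg}^{\rm ind}_L\ge\frac{L-B}8-\frac14\ge\frac L{16}.\qquad∎$$

## Appendix F. Proof of Theorem 3

**Hindsight comparison.** For window $w$, define
$$\Phi_w(p)=\sum_{t\in\text{window }w}\big(V_t(p)+p\alpha B\big),\qquad \phi=\inf_{p\ge0}\mathbb E\Phi_1(p),$$
where $V_t(p)$ uses only the items of that window. The comparator has total occupancy at most $\alpha BT$, so its utility is at most $\sum_w\Phi_w(p)$ for every $p\ge0$. Its expected utility is therefore at most $W\phi$.

The price $p_w$ is independent of the instance in window $w$, so $\mathbb E\Phi_w(p_w)\ge\phi$. If $p_w\le1$, inequality (2) applies conditionally on the past and on that instance. If $p_w>1$, then $V_t(p_w)=0$, and deleting everything also satisfies (2). Summing over the window gives
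$$\mathbb E\sum_{t\in\text{window }w}U_t\ge\phi+BL\,\mathbb E[p_w\zeta_w]-L(Cd^{5/2}R+d).\tag{14}$$

**Queue drift.** This step follows Zong et al. (2026). Since $|\zeta_w|\le1$, we have $Q_{w+1}^2\le Q_w^2+2Q_w\zeta_w+1$. Using $Q_1=0$ and the fact that $1/\sqrt w$ decreases,
$$-\sum_{w=1}^Wp_w\zeta_w\le\sum_{w=1}^W\frac{Q_w^2-Q_{w+1}^2+1}{2\sqrt w}\le\sqrt W.$$
Summing (14) over $w$ and using $BL\sqrt W=B\sqrt{LT}$ proves the regret bound.

**Occupancy.** If $Q_w>\sqrt w$, everything is deleted in window $w$, so $Q_{w+1}\le Q_w$. Otherwise $Q_{w+1}\le\sqrt w+1$. By induction, $Q_{W+1}\le\sqrt W+1$. Finally, $\sum_w\zeta_w\le Q_{W+1}$, and multiplying by $BL$ gives the occupancy bound. ∎
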